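# Learning random quantum circuits from statistics beyond the light cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the depth up to which all-to-all random quantum circuits can be learned efficiently from quantum statistical queries. For every constant $C$, a circuit of depth $C\log n$ with a known random layout and Haar-random gates can be learned within diamond distance in polynomial time. The algorithm makes $O(n\log n)$ queries of inverse-polynomial tolerance and returns a circuit on the same layout. The best previous algorithm for these circuits needs discretized gates and stops near depth $\log_2 n+\log_2\ln n$, where light cones saturate. Our algorithm identifies gates through linear relations among local expectation values, and these relations survive saturation. We also show that errors in learned gates typically shrink when passed to the next layer, which removes the need for discretization. A matching lower bound shows that efficient statistical query learning is possible exactly when the depth is $O(\log n)$.

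## 1 Introduction

How deep can a quantum circuit be before its gates become hard to recover from its behaviour? Constant-depth circuits can be learned in polynomial time in any architecture, while some circuits of logarithmic depth require exponentially many queries [2]. This worst-case bound says little about random circuits, which are the ones used in benchmarking and in recent cryptographic proposals [6, 7].

Wadhwa and Doosti [1] studied the question for quantum statistical queries to a process (QPSQs). Here the learner sees only approximate expectation values, and so tolerates small noise. They gave a learner at constant depth, and a lower bound for random brickwork circuits of depth $d$ that grows as $(5/4)^d/n$. They pointed out that this leaves room for efficient average-case learning at logarithmic depth. Such learners have since been found for brickwork circuits with gates from finite sets [3, 4]. They work at the boundary of a light cone, where some correlation vanishes exactly once a gate is undone.

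With all-to-all connectivity, these boundaries soon run out. Kordonowy and Watkins [5] proved that the light-cone method works up to depth $\log_2n+\log_2\ln n-O(1)$, and that a constant number of layers later it cannot remove a single gate. Beyond that depth every output depends on every input. It is natural to ask whether the gates are then hidden. We show that they remain learnable at every depth $O(\log n)$.

### 1.1 Our contributions

**QPSQ learner at every logarithmic depth:** We learn an all-to-all random circuit of depth $d\le C\log n$ to diamond distance $\epsilon\ge n^{-C}$ in time $(n2^d/\epsilon)^{O(1)}$, using $O(nd)$ queries. The exponent is independent of $C$. This is Theorem 1.

**A gate test that survives saturation:** Near any gate, the layout is almost a tree. On a tree, an operator at the root can be reproduced on the other outputs, up to terms of high Pauli weight at the leaves. Such terms have negligible expectation in a random circuit. This gives linear relations among local statistics. Their coefficients are unknown, but we show that their existence determines the gate to any inverse-polynomial accuracy (Sections 3.2 and 3.3).

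**Continuous gates:** Earlier layer-by-layer learners avoid accumulating errors by rounding each estimate to a finite gate set. We show instead that the error left in a gate typically affects later estimates only through correlations between two separate branches of the circuit. These are polynomially smaller than the signal (Section 3.4). To our knowledge, this is the first polynomial-time proper learner for exactly Haar-random gates at logarithmic depth in a standard architecture.

**Noise-tolerance and a matching lower bound:** The learner tolerates global depolarizing noise without estimating its strength (Section 4). Any learner making $N$ queries of tolerance $\tau$ needs $N/\tau^2\ge 2^{\Omega(\min(d,n))}/n$ (Section 5). Efficient QPSQ learning is therefore possible if and only if $d=O(\log n)$.

As in [5], the layout is given and the learner queries the process. The result is asymptotic, and the constant factors depending on $C$ are very large.

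### 1.2 Related work

**Learning random circuits:** Fefferman, Ghosh and Zhan [3] learn logarithmic-depth brickwork circuits by undoing one layer at a time, and we keep this outer loop. For Haar gates they learn one layer in polynomial time. For the whole circuit they require discretized gates and leave more general gate sets open. Arunachalam, Huang and Sinha [4] learn lattice circuits over a public finite gate set from copies of the output state. The closest work is [5], which treats random all-to-all layouts without consecutive repeated pairs.

**Quantum statistical query learning:** The oracle is due to [8]. Our lower bound uses the many-versus-one method of [9], as applied to processes in [1, 8].

**Techniques:** The Markov chain on Pauli strings is standard [10], as is the scarcity of short cycles in random graphs [11]. Predicting one set of statistics linearly from another is familiar from spectral learning [12] and matrix product operator tomography [13]. Appendix B adapts the second-moment method for directed polymers [14].

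### 1.3 Structure of the paper

Section 2 fixes notation. Section 3 constructs and analyses the learner. Section 4 treats noise, Section 5 proves the lower bound, and Section 6 lists open questions. Two probabilistic lemmas are proved in the appendices.

## 2 Preliminaries

The number of qubits $n$ is even, and $\log=\log_2$. We write $\mathrm{tr}$ and $\mathrm{tr}_S$ for the *normalized* trace and partial trace, and $\|A\|=\mathrm{tr}(A^\dagger A)^{1/2}$. Strings of the Pauli matrices $I,\sigma^1,\sigma^2,\sigma^3$ are then orthonormal. The weight of a string is the size of its support. In the Pauli expansion of $A$, we let $A|_S$ be the part supported inside $S$, and $\Pi_SA$ the part that acts nontrivially somewhere in $S$. The diamond distance is $d_\diamond=\frac12\|\cdot\|_\diamond$.

**Definition 1 (QPSQ oracle [8]).** Given a state $\rho$, an observable $O$ with $\|O\|_\infty\le1$ and a tolerance $\tau$, the oracle $\mathsf{QPStat}_{\mathcal E}$ returns an arbitrary number within $\tau$ of $\mathrm{Tr}(O\mathcal E(\rho))$.

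**Definition 2 (All-to-all random circuits).** Each layer $L_t$ consists of a uniformly random perfect matching of the qubits, with a Haar-random two-qubit gate on every pair. All choices are independent. We put $U_t=L_t\cdots L_1$ and $U=U_d$. The *layout* is the list of matchings.

**Lemma 1 (Small-ball bound, cf. [3, 4]).** For all $k,D$ there are $\alpha,C_0>0$ with the following property. If $p$ is a nonzero polynomial function of degree at most $D$ in the entries of $k$ independent Haar gates and their conjugates, then $\mathbf E|p|^{-\alpha}\le C_0(\sup|p|)^{-\alpha}$.

*Proof.* For one gate, [4, Theorem 1.2] states that $\Pr[|p|\le x\sup|p|]\le 1024\,x^{1/(24\pi D)}$, which gives the claim. For $k$ gates, start at a maximizer and replace its coordinates by random gates one at a time. ∎

### 2.1 Wires and cones

A *wire* $(i,t)$ is qubit $i$ after $t$ layers. Time runs upward. The *layout graph* has gates as vertices and the wires between them as edges. For a set $S$ of wires, $\mathrm{cone}(S;t)$ is the set of gates in layers above $t$ from which an upward path reaches $S$. If the cone of a wire through $j$ layers has no cycle, it is a *tree* of depth $j$. It maps $2^j$ *leaves* to its *root* and $2^j-1$ *side wires*.

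We identify an operator on wires with its images at all other times under conjugation by the true gates. Norms, traces and commutators are then independent of time, while weights depend on it. Our probe is
$$X=\sum_{i=1}^n\sigma^3_{(i,0)},\qquad \langle A\rangle=\mathrm{tr}(AX),\qquad \|X\|=\sqrt n .$$
We write $X_t=U_tX_0U_t^\dagger$ for its matrix at time $t$. Its one-qubit components will have typical size
$$\mu_t=\lambda^{t/2},\qquad\lambda=2/5 .$$

### 2.2 The Pauli chain

Fix the layout and $t\ge1$. For non-identity strings $P,Q$, the coefficients $\mathrm{tr}(QU_tPU_t^\dagger)$ have mean zero and are pairwise uncorrelated. Their second moments are the transition probabilities of a Markov chain [10]: every gate meeting the support of the current string puts a uniformly random non-identity two-qubit Pauli on its pair. Each step is symmetric, so the chain can also be run backward. Using the same random choices couples two copies of the chain so that inclusion of supports is preserved.

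Let $k\ge1$ and $k'$ be the weights before and after a layer. For $0<z<1$, an integer $1\le m<n/2$ and $f=(2z+3z^2)/5$, averaging also over the matching gives
$$\mathbf E[z^{k'}\mid k]\le f\Big(f+\frac m{n-m}\Big)^{\min(k,m)-1}.\tag{1}$$
Indeed, each gate that is met contributes a factor $f$. Place the first $\min(k,m)$ sites in random slots one at a time. Each site after the first lands in an occupied gate with probability at most $m/(n-m)$.

## 3 QPSQ learner for all-to-all random circuits

**Theorem 1 (Learning at every logarithmic depth).** There are absolute constants $c,c_0>0$ such that the following holds for every $C\ge1$ and all $n\ge n_0(C)$. Let $1\le d\le C\log n$ and $n^{-C}\le\epsilon\le1$. Given the layout of an all-to-all random circuit $U$, an algorithm makes $O_C(nd)$ queries to $\mathsf{QPStat}_U$ with tolerance
$$\tau=\big(\epsilon/(n2^d)\big)^{c_0}$$
and runs in classical time $\mathrm{poly}(n/\tau)$. It outputs a circuit $\hat U$ on the same layout. With probability at least $1-n^{-c}$ over $U$, we have $d_\diamond(\hat U,U)\le\epsilon$ for all valid oracle answers. The queried states and observables are efficiently implementable.

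Throughout the proof,
$$\kappa=10^{-3},\quad \zeta=\kappa/10,\quad \Lambda=n^{\zeta},\quad u=\lfloor(\log n)/200\rfloor,\quad r=\lfloor c_1\log n\rfloor .$$
The remaining constants are chosen in this order:

1. The absolute constants $j_0$ and $t_*=j_0+2$ (Lemma 5), $B_1$ (Lemma 9), $c_1\le10^{-5}$ (Lemma 12), and $c_0$.
2. A weight $w=w(C)$ such that $n^{2-w/3}\le\tau$.
3. A depth $s=s(w)>t_*$ (Lemma 7).

The symbol $\lesssim$ hides constant factors that may depend on $C$. "With high probability" means with probability $1-n^{-\Omega(1)}$, where the exponent is absolute. Every such event concerns the true circuit only, so the oracle's answers cannot affect it.

### 3.1 The window of a gate

**Lemma 2.** With high probability, every ball of radius $10u$ in the layout graph contains at most one cycle.

*Proof.* Number the gates and their ports at random. The wires between consecutive layers then form independent uniform bijections. Exploring a ball exposes $O(n^{1/10})$ wires, and each reaches an already discovered gate with conditional probability $O(n^{-9/10})$. This happens twice with probability $O(n^{-8/5})$. Take a union bound over the gates. ∎

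We assume this event from now on. A cycle is *short* if its length is at most $5u$. A gate in layer $t$ is *exceptional* if it lies on a short cycle contained in layers $\le t$, and *regular* otherwise. It is *repeated* if its pair is also matched in layer $t-1$.

**Lemma 3.** For every non-repeated gate $G$ in layer $t$ there is a wire $q$ such that

1. $q$ lies on no short cycle in layers $\le t$, and
2. the cone of $q$ through $2u$ layers has no cycle.

If $G$ is regular, $q$ is an input of $G$. Otherwise it is an input of a gate feeding $G$.

*Proof.* If $G$ is regular, both inputs satisfy (1), and their cones through $2u$ layers are disjoint. At most one of these cones contains a cycle.

If $G$ is exceptional, the only cycle in its ball passes through both inputs of $G$. It uses at most one input of a gate feeding $G$. Take an unused input as $q$. ∎

Fix such a $q$, as a function of the layout. Let $F$ be the set of gates in layers $\le t$ reachable upward from $q$. It has one or three elements. It acts as a unitary $T$ from $q\cup J$ to $M$, where $J$ consists of its other input wires and $M$ of its outputs at time $t$.

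For $t>t_*$, put $t_0=\max(t-s,0)$. Let $R$ be the set of time-$t$ wires outside $M$ reachable upward from $\mathrm{cone}(q;t_0)$. Define $R'$ in the same way from $\mathrm{cone}(J;t_0)$. The *window* of $G$ is $\Omega=M\cup R\cup R'$, which has constant size. We have
$$\mathrm{cone}(q\cup R;\,t_0-u)\cap\mathrm{cone}(J\cup R';\,t_0-u)=\varnothing.\tag{2}$$
To see this, note that each gate in the first cone is joined to the lower end of $q$ by a path of length at most $3s+u$ that avoids $F$. Each gate in the second is similarly joined to a wire of $J$. A common gate would close a short cycle through $q$.

In particular $R\cap R'=\varnothing$. The wires other than $q$ that leave $\mathrm{cone}(q;t_0)$ upward lead only to $R$, so operators on them are operators on $R$. The same holds for $J$ and $R'$.

### 3.2 Local statistics of a typical circuit

A Pauli string at time $t$ is *split* if its support is a disjoint union of nonempty sets $S_1,S_2$ with $\mathrm{cone}(S_1;t-u)\cap\mathrm{cone}(S_2;t-u)=\varnothing$. For a gate $G$ above time $t$, let $\mathcal N(G,t)$ be the set of time-$t$ wires entering a gate that is joined to $G$ by a path of length at most $3r$ in layers above $t$. Thus $|\mathcal N(G,t)|=O(n^{6c_1})$.

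**Lemma 4 (Small correlations).** With high probability, the following hold for all $G$, all times $t$ below $G$, and all operators $A$ on $\mathcal N(G,t)$.

- (a) If $A$ is a combination of split strings, then $|\langle A\rangle|\le n^{-\kappa}\mu_t\|A\|$.
- (b) If $A$ is a combination of strings of weight at least $w$, then $|\langle A\rangle|\le\tau\|A\|$.

In addition:

- (c) For every window $\Omega$ at time $t$ and every operator $H$ on the inputs of a gate above time $t$, we have $\big\|[H,X]|_\Omega\big\|\lesssim n^3\mu_t\|H\|$.

**Lemma 5 (Signal at every gate).** There is an absolute constant $j_0$ such that the following holds with high probability for every non-repeated $G$ in a layer $t>t_*$. Let $S$ be the side wires of the depth-$j_0$ tree rooted at $q$, and let $Y^S=\Pi_S(X|_{q\cup S})$. Then every traceless Hermitian $\sigma$ on $q$ satisfies
$$\|[\sigma,Y^S]\|\ge\tfrac12n^{-2\zeta}\mu_t\|\sigma\| .$$

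These lemmas are proved in Appendices A and B. They would already identify a gate to accuracy about $n^{2\zeta-\kappa}$. That is too coarse to undo many layers. The next two lemmas supply relations that hold to accuracy about $\tau$.

**Lemma 6 (Reconstructing the root of a tree).** For every $w$ there are $j$ and $\alpha>0$ such that a depth-$j$ tree with Haar gates almost surely admits a linear map $\ell$, from operators on the root to operators on the side wires, with these properties:

- $\ell(I)=I$, and $\ell$ preserves tracelessness.
- On the leaves, $A-\ell(A)$ contains only strings of weight greater than $w$.
- $\mathbf E\|\ell\|_{2\to2}^{\alpha}<\infty$.

*Proof.* Let $\mathcal V$ be the span of the leaf strings of weight at most $w$. Let $m$ be the least singular value of $1-\Pi_{\rm root}$ on $\mathcal V$, and suppose $m>0$. For traceless $A$ on the root, the functional $O\mapsto\mathrm{tr}(AO)$ on $\mathcal V$ is then a linear function of $(1-\Pi_{\rm root})O$, of norm at most $\|A\|/m$. Let $\ell(A)$ be the side operator of least norm that represents it. Then $A-\ell(A)\perp\mathcal V$. Taking $O=I$ shows that $\ell(A)$ is traceless. Hence $\|\ell\|_{2\to2}\le1/m$.

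All singular values are at most one, so $m^2$ is at least the Gram determinant, a polynomial in the gates. By Lemma 1 it suffices to find one choice of gates with $m>0$.

Start with depth two. Let $H_0=\sum_{a=1}^3a\,\sigma^a\otimes\sigma^a$ and $O=\sum_l(x_l\,\sigma^l\otimes I+y_l\,I\otimes\sigma^l)$. The commutator $[H_0,O]$ has only weight-two terms. If it vanishes, then $a|x_l|=b|y_l|$ whenever $\{a,b,l\}=\{1,2,3\}$, which forces $O=0$. So for small $\vartheta\neq0$, the weight-two part of $e^{i\vartheta H_0}Oe^{-i\vartheta H_0}$ determines $O$.

Use $e^{i\vartheta H_0}$ for both lower gates and $\sqrt{\rm SWAP}$ for the upper gate. The latter sends a Pauli $\sigma$ on either input to $(\sigma\otimes I+I\otimes\sigma)/2$ plus weight-two terms. The weight-two output of each lower gate therefore appears, halved, on its side wire and the upper side wire. Thus $1-\Pi_{\rm root}$ is injective on weight-one leaf operators.

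For traceless $O$ on the four leaves,
$$\|\Pi_{\rm root}O\|^2\le\|O\|^2\le\sum_{x\text{ leaf}}\|\Pi_xO\|^2 .$$
Equality on the right requires weight one, and then the left inequality is strict unless $O=0$. By compactness, $\Pi_{\rm root}\preceq\theta\sum_x\Pi_x$ for some $\theta<1$. Iterating this construction to depth $2k$ gives $\Pi_{\rm root}\preceq\theta^k\sum_x\Pi_x$. Therefore $m^2\ge1-w\theta^k$, which is positive for large $k$. ∎

The exponent $\alpha$ deteriorates as $w$ grows. We compensate by trying many disjoint bands of layers.

**Lemma 7 (Reconstruction in every window).** There is $s=s(w)$ such that the following holds with high probability for every non-repeated $G$ in a layer $t>s$. Let $A$ be a traceless operator on the time-$(t-t_*)$ wires leading to $q$. Then there is a traceless $A'$ on $R$ with $\|A'\|\le\Lambda\|A\|$ such that $A-A'$ contains only strings of weight at least $w$ at time $t_0$. The same holds with $J,R'$ in place of $q,R$.

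*Proof.* Fix the layout and one of the two cones. Call a gate a *merge* if both of its outputs lead to $q$, respectively $J$. Each merge adds an independent cycle to the union of the cone and $F$. So there is at most one merge.

Take $j,\alpha$ from Lemma 6. Put $s=t_*+kj$, and divide the layers between times $t_0$ and $t-t_*$ into $k$ bands of $j$ layers. In a band without a merge, the cone is a disjoint union of depth-$j$ trees with roots $x$ and maps $\ell_x$. Write $A$ as an operator on these roots and set $A'=(\bigotimes_x\ell_x)(A)$. This operator is traceless and lives on side wires.

Replace the tensor factors one at a time. Every term of the resulting expansion of $A-A'$ has a factor of weight greater than $w$ at the bottom of the band. Moving down to $t_0$ can lower the weight only at the merge, and only by one.

By Markov's inequality, $\prod_x\|\ell_x\|_{2\to2}>\Lambda$ has probability $\lesssim n^{-\alpha\zeta}$. The bands are independent, and at least $k-1$ of them have no merge. Choose $k$ with $(k-1)\alpha\zeta\ge2$ and take a union bound over the gates. ∎

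### 3.3 Learning one gate

**Lemma 8 (Leakage).** Let $q$ be one qubit and $J$ at most three qubits. Every unitary $E$ on $q\cup J$ can be written as $(E_q\otimes E_J)e^{iH}$ with $H=\Pi_q\Pi_JH$ Hermitian, so that the following hold. Let $Y_a$ be Hermitian operators on $q$ and a third register, and put $\Delta_a=\Pi_J(EY_aE^\dagger)$.

- (a) If $\sum_a\|[\sigma,Y_a]\|^2\ge\gamma^2\|\sigma\|^2$ for all traceless Hermitian $\sigma$ on $q$, then $\gamma^2\|H\|^2\lesssim\sum_a\|\Delta_a\|^2$.
- (b) $\|(1-\Pi_q)\Delta_a\|\lesssim\|H\|\,\|\Delta_a\|$.

*Proof.* Join $E$ to the subgroup of product unitaries by a shortest geodesic. The geodesic is orthogonal to the subgroup, which gives the decomposition. Neither claim depends on the product factor, so take $E=e^{iH}$.

(a) Let $\phi(E)^2=\sum_P\|\Pi_q(E^\dagger PE)\|^2$, summed over Pauli strings on $J$. This vanishes only for product unitaries. Near them, $\phi(E)=(\sum_P\|[H,P]\|^2)^{1/2}+O(\|H\|^2)$, and the first term is a norm on the allowed $H$. By compactness, $\|H\|\lesssim\phi(E)$. Expanding $E^\dagger PE$ in strings on $J$ and applying the hypothesis to each coefficient gives
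$$\gamma^2\|\Pi_q(E^\dagger PE)\|^2\le\sum_a\|[E^\dagger PE,Y_a]\|^2=\sum_a\|[P,\Delta_a]\|^2\le4\sum_a\|\Delta_a\|^2 .$$

(b) Write $Y_a=I\otimes O_0+\sum_b\sigma^b\otimes O_b$, rotating the Pauli frame so that $O_1,O_2,O_3$ are orthogonal. It then suffices to treat a single $\sigma=\sigma^b$. Write $E\sigma E^\dagger=\sigma+\beta+\delta$, where $\beta$ acts on $q$ and $\delta=\Pi_J\delta$. Both have norm $O(\|H\|)$. The left side squares to $I$, so
$$\{\sigma,\delta\}=-\{\beta,\delta\}-\Pi_J\delta^2=O(\|H\|\|\delta\|).$$
Since $(1-\Pi_q)\delta$ commutes with $\sigma$, we also have $\|\{\sigma,\delta\}\|\ge2\|(1-\Pi_q)\delta\|$. ∎

When the algorithm reaches layer $t$, its data will be rotated by an unknown unitary $K=\bigotimes_GK_G$, with one factor for each pair of layer $t$. We say that an estimate $\hat G$ has *error* $\eta_G=\|H_G\|$ if
$$\hat G^\dagger K_GG=(E_1\otimes E_2)e^{iH_G},\tag{3}$$
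where $H_G$ is a combination of weight-two strings on the inputs of $G$. The next two lemmas hold for all $K$ at once. All minimizations are done to accuracy $\tau$, using a net on $U(4)$ or $U(16)$, in time $\mathrm{poly}(n/\tau)$.

Call a wire $x$ *private* for $G$ if it leads to exactly one input of $G$. For a non-repeated $G$ in layer $t$, we take $x=q$ if $t>t_*$. Otherwise we take a time-zero wire leading to $q$. It is private by Lemma 3(1).

**Lemma 9 (Using a private wire).** There is an absolute constant $B_1$ such that the following holds with high probability for all non-repeated $G$. Suppose we have estimates $\hat S^a$, within $e$, of the time-$t$ operators $K\sigma_x^aK^\dagger$, where $\sigma_x^1,\sigma_x^2,\sigma_x^3$ is any Pauli frame on $x$. Then we can compute $\hat G$ with $\eta_G\lesssim n^{B_1}(e+\tau)$.

*Proof.* Let $y$ be the input of $G$ reached from $x$, and $y'$ the other input. Consider the form $\sigma\mapsto\sum_a\|[\sigma,\sigma^a_x]\|^2$ on traceless operators on $y$. It is independent of the frame and has bounded eigenvalues. Its determinant is a polynomial in at most $2^{t_*}$ gates. It is nonzero, since identities and swaps can route $x$ to $y$. By Lemma 1, for an absolute $B_1$, the least eigenvalue is at least $n^{-2B_1}$ except with probability $O(n^{-2})$.

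Choose $\hat G$ to minimize $(\sum_a\|\Pi_{y'}(\hat G^\dagger\hat S^a\hat G)\|^2)^{1/2}$. The choice $K_GG$ has value $O(e)$. Now apply Lemma 8(a) to $\hat G^\dagger K_GG$. ∎

**Lemma 10 (Gate test).** Assume the events above, and let $G$ be non-repeated in a layer $t>t_*$. From an estimate within $e$ of $(KX_tK^\dagger)|_\Omega$ we can compute $\hat G$ with
$$\eta_G\lesssim\frac{n^{4\zeta}(e+\tau)}{\mu_t}\times\begin{cases}1&G\text{ regular},\\ n^{B_1}&G\text{ exceptional}.\end{cases}$$

*Proof.* Apply $\Pi_R$ to the estimate to obtain $\hat D$. Search over unitaries $V:q\cup J\to M$ and traceless Hermitian operators $\ell_P$ on $R'$ with $\|\ell_P\|\le\Lambda$, one for each non-identity string $P$ on $J$. Minimize
$$\max_P\big\|\mathrm{tr}_{J\cup R'}\big[(P-\ell_P)\,V^\dagger\hat DV\big]\big\|.\tag{4}$$
For fixed $V$ this is a convex problem of constant size.

Each of $M,R,R'$ is a union of pairs of layer $t$. The factor of $K$ on $R$ does not affect (4), and the factor on $R'$ can be absorbed into $\ell_P$. We keep only the factor $K_M$. Put
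$$D=\Pi_R(X|_{q\cup J\cup R\cup R'})=Y+Z,\qquad Y=\Pi_R(X|_{q\cup R}).$$
Every string in $Z$ is nontrivial on both $q\cup R$ and $J\cup R'$. By (2), it is a combination of split strings at time $t_0$, supported in $\mathcal N(G,t_0)$. Lemma 4(a) gives
$$\|Z\|\lesssim n^{-\kappa}\mu_t.\tag{5}$$
If $t_0=0$, then $Z=0$, because $X_0$ has weight one.

*The true gates pass.* Take $V=K_MT$. If $t_0=0$, take $\ell_P=0$. Otherwise take $\ell_P=P'$ from Lemma 7. For any $A$ on $q\cup R$, equation (2) shows that $(P-P')\otimes A$ has only terms of weight at least $w$ at time $t_0$. By Lemma 4(b), the minimum of (4) is $\lesssim e':=\Lambda(e+\tau)$.

*Every solution is accurate.* Let $V,\ell_P$ be the computed solution. Decompose $V^\dagger K_MT=(E_q\otimes E_J)e^{iH}$ as in Lemma 8, and put $\eta=\|H\|$ and $E=e^{iH}$. We may discard the product factor after rotating the basis $P$ and the operators $\ell_P$ together. This changes our bounds by constants. Write
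$$\Delta=\Pi_J(EYE^\dagger)=\sum_PP\otimes\Delta_P,\qquad Z_P(E)=\mathrm{tr}_{J\cup R'}[(P-\ell_P)EZE^\dagger].$$
Since $\ell_P$ is traceless and $Y$ is trivial on $R'$, the bound on (4) reads
$$\|\Delta_P+Z_P(E)\|\lesssim e'.\tag{6}$$
We also have
$$\|\Delta\|\lesssim e'+\Lambda\|Z\|,\qquad\|Z_P(E)-Z_P(I)\|\lesssim\eta\Lambda\|Z\|.\tag{7}$$

Let $\Delta^S=\Pi_J(EY^SE^\dagger)$, which is the part of $\Delta$ supported on $J\cup q\cup S$. We claim that
$$\|\Delta^S\|\lesssim\Lambda e'+\eta\Lambda^2\|Z\|.\tag{8}$$
For $t_0=0$ this follows from (7). Otherwise, let $A=\Pi_SA$ be a unit-norm operator on $q\cup S$, and take $A'$ from Lemma 7. Whatever $\ell_P$ was selected, $(P-\ell_P)\otimes(A-A')$ has only terms of weight at least $w$ at time $t_0$. Hence
$$|\mathrm{tr}[(A-A')Z_P(I)]|=|\langle(P-\ell_P)\otimes(A-A')\rangle|\lesssim\Lambda^2\tau .$$
Together with (6) and (7), this gives
$$|\mathrm{tr}[(A-A')\Delta_P]|\lesssim\Lambda e'+\eta\Lambda^2\|Z\| .$$
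The operator $A'$ is trivial on $q$. So Lemma 8(b) and (7) give
$$|\mathrm{tr}[A'\Delta_P]|\lesssim\Lambda\eta\|\Delta\|\lesssim\Lambda e'+\eta\Lambda^2\|Z\| .$$
Adding these bounds and maximizing over $A$ proves (8).

Lemmas 5 and 8(a), with (5) and (8), now yield
$$\eta\lesssim n^{4\zeta}(e+\tau)/\mu_t+n^{4\zeta-\kappa}\eta .$$
Since $4\zeta<\kappa$, the last term can be absorbed into the left side.

If $G$ is regular, then $T=G$ and we return $\hat G=V$. Otherwise the operators $V\sigma^a_qV^\dagger$ are within $O(\eta)$ of the $K$-rotated images of a Pauli frame on $q$, and we apply Lemma 9. ∎

### 3.4 Learning the whole circuit

The algorithm finds $\hat L_d,\hat L_{d-1},\dots,\hat L_1$ in this order. Put $V_t=\hat L_d\cdots\hat L_{t+1}$. At layer $t$ it queries observables $V_tQV_t^\dagger$, for non-identity Pauli strings $Q$. It treats each gate $G$ of the layer as follows.

1. If $G$ is repeated, set $\hat G=I$ and $H_G=0$.
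2. Otherwise, if $t>t_*$, query every $Q$ on $\Omega$ with input $(I+X_0/n)/2^n$. Multiply the answers by $n$ and apply Lemma 10.
3. Otherwise, query every $Q$ on the time-$t$ wires reachable from the private wire $x$, with inputs $(I+\sigma_x^a)/2^n$. Apply Lemma 9.

The input in step 2 has one random qubit in $|0\rangle$ and the others maximally mixed.

By (3) and induction,
$$V_t^\dagger U=K_tW_tU_t.\tag{9}$$
Here $K_t$ is a product over the pairs of layer $t$. The unitary $W_t$ is an ordered product of the $e^{iH_g}$ for the gates $g$ above layer $t$, each written at time $t$ using the true gates. A repeated gate passes its entire factor $K_GG$ to $K_{t-1}$.

Put $h_t=\sum_{g\text{ above layer }t}\eta_g$. If $h_t\le1$, expanding $W_t$ to first order bounds the data error in step 2 by
$$e\lesssim n\tau+\sqrt n\,h_t^2+\sum_g\big\|[H_g,X]|_\Omega\big\|.\tag{10}$$

**Lemma 11 (Errors contract).** Let $\Omega$ be the window of $G$ in layer $t$, and let $g$ lie in one of the layers $t+1,\dots,t+r$. If $\mathrm{dist}(g,G)>2r$, then $[H_g,X]|_\Omega=0$. If $g$ is regular, then
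$$\big\|[H_g,X]|_\Omega\big\|\lesssim n^{-\kappa}\mu_t\,\eta_g .$$

*Proof.* We bound $\langle[H_g,A]\rangle$ for $A$ on $\Omega$. Let $x,y$ be the inputs of $g$. If neither is reachable from $\Omega$, the commutator vanishes. So suppose that $x$ is reachable. Then $\mathrm{dist}(g,G)\le r+O(s)\le2r$.

If $g$ is regular, then $\mathrm{cone}(y;t_0-u)$ is disjoint from $\mathrm{cone}(\{x\}\cup\Omega;t_0-u)$. Indeed, the gates producing $\Omega$ are joined to one another by paths of length $O(s)$ in layers $\le t$. A common gate would therefore give a cycle of length at most $2r+2u+O(s)\le5u$ with $g$ at its top.

Every term of $H_g$ is nontrivial on both inputs, and
$$[\sigma_x^a\sigma_y^b,A]=[\sigma_x^a,A]\,\sigma_y^b .$$
The two factors on the right are traceless and have disjoint cones. At time $t_0$, their product is a combination of split strings on $\mathcal N(G,t_0)$. Apply Lemma 4(a). ∎

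Put $B=B_1+4$. Call a step from $g$ to a lower gate $G$ *long* if their layers differ by more than $r$. Combining (10) with Lemmas 4(c), 10 and 11 gives, for $t>t_*$,
$$\eta_G\le\frac{n^B(\tau+h_t^2)}{\mu_d}+\sum_{g\text{ above }G}a(g,G)\,\eta_g.\tag{11}$$
For a long step, $a(g,G)=n^B$. For any other step,
$$a(g,G)=\begin{cases}0&\mathrm{dist}(g,G)>2r,\\ n^{-\kappa/2}&\mathrm{dist}(g,G)\le2r\text{ and both gates are regular},\\ n^B&\text{otherwise.}\end{cases}$$

A *chain* is a sequence of gates in strictly decreasing layers. Its weight is the product of $a$ over its steps. A chain with one gate has weight one.

**Lemma 12.** If the absolute constant $c_1$ is small enough, the chains ending at any given gate have total weight at most
$$\Gamma=n^{(3B+5)(1+d/r)}=(n2^d)^{O(1)} .$$

*Proof.* First consider a chain of nonzero weight with $k$ steps, none of them long. Exceptional gates in different layers lie on different short cycles, because each lies in the top layer of its cycle. By Lemma 2 they are more than $5u$ apart. Each step moves a distance at most $2r$. So the chain has at most $1+kr/(2u)$ exceptional gates, and at most $2+kr/u$ steps touch one.

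Choose $c_1$ so that $(B+1)r/u\le\kappa/4$. The chain then has weight at most $n^{2B+2-\kappa k/4}$. At most $(4^{2r+1})^k\le n^{\kappa k/8}$ such chains end at a given gate. Summing over $k$ gives at most $2n^{2B+2}$.

A general chain has $j\le d/r$ long steps. Each has weight $n^B$ and at most $n^2$ choices for its upper gate. The total is therefore at most
$$\sum_{j\le d/r}(2n^{2B+2})^{j+1}n^{(B+2)j}\le\Gamma. \qquad ∎$$

*Proof of Theorem 1.* Assume all the events above. We show by downward induction that every gate in a layer above $t_*$ satisfies
$$\eta_G\le2n^B\Gamma\tau/\mu_d.\tag{12}$$
If this holds above layer $t$, then $h_t\le2n^{B+2}\Gamma\tau/\mu_d\le\sqrt\tau$ for a sufficiently large absolute $c_0$. The first term of (11) is then at most $2n^B\tau/\mu_d$ in every layer $\ge t$. Expanding (11) into chains and applying Lemma 12 proves (12) for layer $t$. In particular $h_{t_*}\le\sqrt\tau$.

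For $t\le t_*$, equation (9) shows that the estimates in step 3 have error $O(\tau+h_t)$. Lemma 9 gives $h_{t-1}\le n^{B_1+2}(h_t+\tau)$. Since $t_*$ is absolute, $h_0\le n^{O(1)}\sqrt\tau$ with an absolute exponent.

Finally $V_0^\dagger U=K_0W_0$, where $K_0$ is a product of one-qubit unitaries and $\|W_0-I\|_\infty=O(h_0)$. Nine more queries per qubit give the rotation matrix of each factor of $K_0$ to within $O(\tau+h_0)$. Take the nearest rotations and absorb them into $\hat L_1$. The resulting circuit satisfies
$$d_\diamond(\hat U,U)=O(n(\tau+h_0))\le\epsilon$$
when $c_0$ is large enough.

The constants $w$ and $s$ entered these estimates only through constant factors. Thus $c_0$ is independent of them, as the order of choices requires. Each gate used $O_C(1)$ queries and time $\mathrm{poly}(n/\tau)$. ∎

## 4 Noise-tolerance of the learner

In [1], the strength of global depolarizing noise is estimated with a two-copy query. Our learner does not need this estimate. Let $\Phi_{\rm dep}$ be the maximally depolarizing channel.

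**Corollary 1.** Suppose the oracle is that of the channel $(1-p)U(\cdot)U^\dagger+p\,\Phi_{\rm dep}$, where $p$ is unknown and $p\le p_0<1$. Then the conclusion of Theorem 1 holds for the ideal circuit $U$, with $(1-p_0)\tau$ in place of $\tau$.

*Proof.* All queried observables are traceless. The answers are therefore $1-p$ times valid noiseless answers of tolerance $\tau$. Rescaling the data changes none of the minimizers in the algorithm. It suffices to compute them to accuracy $(1-p_0)\tau$. ∎

Each query can be simulated by $O(\log n/((1-p_0)\tau)^2)$ runs of the device. So a circuit of logarithmic depth with a public layout can be reconstructed efficiently from black-box access, even when $1-p_0$ is only inverse-polynomial.

## 5 Lower bound for all-to-all random circuits

**Theorem 2.** Let $n\ge20$ and $d\ge1$. Suppose an algorithm is given the layout, makes $N$ queries of tolerance $\tau$, and outputs a channel within diamond distance $1/3$ of $U$ with probability at least $\beta$. Then
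$$\beta\le2^{1-n}+\frac{Nn}{\tau^2}\Big((4/5)^d+4(2/3)^{\lfloor n/20\rfloor}\Big).$$

*Proof.* Fix the layout and a query $(\rho,O)$. The mean of $\mathrm{Tr}(OU\rho U^\dagger)$ is $\mathrm{tr}\,O$. Its variance is
$$\sum_{P\ne I}\mathrm{tr}(OP)^2\;\mathbf E_P\big[\mathrm{Tr}(\rho Q)^2\big],$$
where $Q$ is the endpoint of the backward chain from $P$. Given its support $S$, the string $Q$ is uniform among $3^{|S|}$ strings. The sum of $\mathrm{Tr}(\rho Q)^2$ over these strings is at most $2^{|S|}$. By the monotone coupling and $\|O\|\le1$, the variance is at most
$$v=\sum_{i=1}^n\mathbf E_{\sigma^3_i}\big[(2/3)^{|Q|}\big].$$
This bound is independent of the query.

Apply (1) with $z=2/3$ and $m=\lfloor n/20\rfloor$. Here $f=\frac45z$ and $f+m/(n-m)\le z$, so $\mathbf E[z^{k'}\mid k]\le\frac45(z^k+z^m)$. Averaging over the layout gives $\mathbf Ev\le n((4/5)^d+4z^m)$.

Now also fix the algorithm's randomness, and let the oracle answer $\mathrm{tr}\,O$ whenever this is valid. By Chebyshev's inequality, all $N$ answers have this form except with probability $Nv/\tau^2$. In that case the output is a fixed channel. Its output on $|0^n\rangle$ has mean fidelity $2^{-n}$ with $U|0^n\rangle$, while success requires fidelity at least $2/3$. Apply Markov's inequality and average. ∎

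Together, Theorems 1 and 2 show that learning with constant success probability, polynomially many queries and inverse-polynomial tolerance is possible if and only if $d=O(\log n)$. For $10\log n\le d\le C\log n$, the optimal value of $N/\tau^2$ at constant accuracy is $2^{\Theta(d)}$.

## 6 Outlook

For all-to-all random circuits, the limit of statistical query learning is set by the exponential decay of local signals. The saturation of light cones does not mark a transition in learnability.

Several questions remain open. We use the layout to choose windows, and we do not know whether it can be learned as well. We also choose the input state, so our result does not break assumptions based on copies of $U|0^n\rangle$ or their classical shadows [6, 7]. Extending the gate test to that setting would bear directly on those proposals.

Our windows grow quickly with the required precision. A more economical version of Lemma 7 might give time $\mathrm{poly}(n)2^{O(d)}$ at polylogarithmic depth. Finally, noise of constant rate on every gate cannot be undone by a unitary, and it would need a different way of removing layers.

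## Appendix A. Bounding the correlations

*Proof of Lemma 4.* Apply (1) with $z=1/\log n$ and $m=\lceil\log n\rceil$. Put $\theta=f/z=\lambda(1+3z/2)$. For large $n$ we have $f+m/(n-m)\le z/2$, so
$$\mathbf E[z^{k'}\mid k]\le\theta\,2^{1-k}z^k+z^m .$$
Since $d\le C\log n$, we have $\theta^t\lesssim\lambda^t$ for $t\le d$. Also $z^m=n^{-\omega(1)}$. For a chain started at weight one, with weights $k_t$, it follows that
$$\mathbf E\,z^{k_t}\lesssim\lambda^t,\qquad\mathbf E\big[z^{k_t};\,k_{t-u},\dots,k_t\ge2\big]\lesssim2^{-u}\lambda^t.\tag{13}$$

Start the chain at $\sigma^3_i$ for a uniformly random $i$, and call its state $Q_t$. Given the layout, a string $Q$ at time $t$ has $\mathbf E\langle Q\rangle^2=n\Pr[Q_t=Q]$.

Now average over the first $t$ matchings. By permutation symmetry, given $k_0,\dots,k_t$, the support of $Q_t$ is a uniformly random set of size $k_t$. The set $\mathcal N=\mathcal N(G,t)$ depends only on later matchings. So it contains this support with probability at most $(|\mathcal N|/n)^{k_t}$.

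(a) If $Q_t$ is split, both parts have nonempty ancestors during the previous $u$ steps. Hence $t>u$ and $k_{t-u},\dots,k_t\ge2$. Since $|\mathcal N|\le nz$, (13) gives
$$\mathbf E\sum_{Q\text{ split, on }\mathcal N}\langle Q\rangle^2\lesssim n\Big(\frac{|\mathcal N|}{nz}\Big)^22^{-u}\lambda^t .$$
Apply Markov's inequality at $n^{-2\kappa}\lambda^t$, and sum over the at most $nd^2$ pairs $(G,t)$. The failure probability is at most $n^{12c_1+2\kappa-1/200+o(1)}=n^{-\Omega(1)}$. The claim follows by Cauchy–Schwarz.

(b) The corresponding expectation over strings of weight at least $w$ is at most $n(|\mathcal N|/n)^w\le n^{1-2w/3}\le n^{-3}\tau^2$. Conclude in the same way.

(c) Fix the layout. For a string $P$ at time $t$, $\mathbf E\langle P\rangle^2$ is at most the probability that the backward chain from $P$ ends at weight one. By the monotone coupling, this is at most $v_t=z^{-1}\sum_i\mathbf E_i z^{k_t}$, where $\mathbf E_i$ refers to the backward chain from qubit $i$. By (13), the average of $v_t$ over layouts is $\lesssim n\log n\,\lambda^t$.

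Let $H$ be a Pauli string on the inputs of a gate above time $t$, and let $Q$ be a string on $\Omega$. The time-$t$ expansion of $[H,Q]$ is independent of the gates in the first $t$ layers. The numbers $\langle P\rangle$ are uncorrelated, so $\mathbf E|\langle[H,Q]\rangle|^2\le4v_t$. Sum over the constantly many $H$ and $Q$. Apply Markov's inequality at $n^6\lambda^t$, and take a union bound over the pairs of gates. ∎

## Appendix B. Bounding the signal

Put $a_t(i)=\|X|_{(i,t)}\|^2$. We first show that most of these quantities are not much smaller than $\lambda^t$. All constants in this appendix are absolute.

**Lemma 13.** Let $\omega$ be a traceless Hermitian two-qubit operator of unit norm, and let $g$ be a Haar gate. Then $\chi=\|(g\omega g^\dagger)|_{1}\|^2$ satisfies $\mathbf E\chi=1/5$, $\mathbf E\chi^2\le1/14$ and $\mathbf E\chi^{-\alpha}\le C_0$ for some $\alpha,C_0>0$.

*Proof.* The mean is $3/15$, and Lemma 1 then bounds the negative moment.

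For the second moment, use $SU(4)/\{\pm1\}\cong SO(6)$. It identifies traceless Hermitian operators with $\bigwedge^2\mathbb R^6$, and those on the first qubit with $\bigwedge^2\mathbb R^3$. So $\chi$ is the squared norm of the restriction of a unit 2-form to a uniformly random 3-plane.

In normal form, $\omega=\sum_{k=1}^3x_k\,e_{2k-1}\wedge e_{2k}$. The moment $\mathbf E\chi^2$ is an $O(6)$-invariant quartic in $\omega$, so on the unit sphere it is an affine function of $\sum_kx_k^4$. It suffices to check the two extremes.

If all $x_k=1/\sqrt3$, then $\chi\le1/3$, so $\mathbf E\chi^2\le1/15$.

If $\omega=e_1\wedge e_2$, project $e_1$ onto the plane, and then project $e_2$ onto its intersection with $e_1^\perp$. This writes $\chi$ as a product of independent $\mathrm{Beta}(\frac32,\frac32)$ and $\mathrm{Beta}(1,\frac32)$ variables. Thus $\mathbf E\chi^2=\frac5{16}\cdot\frac8{35}=\frac1{14}$. ∎

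**Lemma 14.** There is $\delta>0$ such that, with high probability, at every time $t\le d$ at most a fraction $n^{-\delta/2}$ of the qubits have $a_t(i)<n^{-2\zeta}\lambda^t$.

*Proof.* If $i,j$ are matched in layer $t+1$, then $a_{t+1}(i)\ge\chi_i\,(a_t(i)+a_t(j))$. Here $\chi_i$ is the variable of Lemma 13 for the normalized operator $X_t|_{\{i,j\}}$, or for any fixed $\omega$ if this operator vanishes. Given the past and the matching, variables from different gates are independent. Define
$$b_0(i)=1,\qquad b_{t+1}(i)=\tfrac52\chi_i\,(b_t(i)+b_t(j)).$$
Then $a_t(i)\ge\lambda^tb_t(i)$, and $m_t=\frac1n\sum_ib_t(i)$ is a martingale with mean one.

Let $p_t=\mathbf E\frac1n\sum_ib_t(i)^2$. The average of $b_t(i)b_t(j)$ over $i\ne j$ is at most $m_t^2$. Lemma 13 therefore gives
$$p_{t+1}\le\tfrac{25}{28}(p_t+\mathbf Em_t^2),\qquad\mathbf Em_{t+1}^2\le\mathbf Em_t^2+2p_{t+1}/n .$$
By induction, $p_t\le17$ and $\mathrm{Var}(m_t)\le34t/n$.

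Fix a small $\delta>0$. Except with probability $O(n^{-\delta})$, we have $m_t\ge1/2$ and $\frac1n\sum_ib_t(i)^2\le n^\delta$. By Cauchy–Schwarz, at least a fraction $n^{-\delta}/16$ of the qubits then have $b_t(i)\ge1/4$. Call these qubits good. At time zero every qubit is good.

Let $k=\lceil2\delta\log n\rceil$, and take a uniformly random qubit $i$ at time $t$. If $t>k$, it has $2^k$ distinct ancestors at time $t-k$, except with probability $O(4^k/n)$. They form a uniformly random set, independent of the first $t-k$ layers. So, except with probability $O(n^{-\delta})$, one of them is good. If $t\le k$, take an ancestor at time zero.

Fix a path from the good ancestor to $i$. Then $a_t(i)\ge\frac14\lambda^t\prod\chi$, where the product runs along the path. By Lemma 13,
$$\Pr\Big[\prod\chi<4n^{-2\zeta}\Big]\le C_0^k(4n^{-2\zeta})^\alpha=O(n^{-\delta})$$
when $\delta$ is small enough. The expected fraction of qubits with $a_t(i)<n^{-2\zeta}\lambda^t$ is thus $O(n^{-\delta})$. Apply Markov's inequality and sum over $t$. ∎

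*Proof of Lemma 5.* Fix a time $t_1$ and condition on the first $t_1$ layers, assuming that the conclusion of Lemma 14 holds at time $t_1$. Consider a depth-$j$ tree with Haar gates whose leaves are independent uniformly random qubits at time $t_1$. Give each leaf its one-qubit component of $X$, divided by $n^{-\zeta}\mu_{t_1}$, and feed the sum of these operators into the tree. Let $Y$ be the part of the output that is nontrivial on the side wires. Define
$$\gamma=\min_\sigma\|[\sigma,Y]\|,\qquad P_j(\xi)=\Pr[\gamma\le\xi],$$
where $\sigma$ ranges over traceless Hermitian root operators of unit norm. We show that $P_j(\xi)=O(\xi^{\beta_j})$ for $\xi\in[1/n,1]$, with $\beta_j\to\infty$.

*Depth one.* Let the two leaf components have norms $a$ and $b$. Their sum has the same spectrum as
$$\tfrac{a+b}2(\sigma^1\otimes\sigma^1+\sigma^2\otimes\sigma^2)+\tfrac{a-b}2(\sigma^3\otimes I+I\otimes\sigma^3).$$
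So, for some gate, the $3\times3$ matrix of weight-two output coefficients has a $2\times2$ minor of size at least $(a^2+b^2)/4$. For every gate, $\gamma$ is at least the second singular value of this matrix, and hence at least the absolute value of that minor divided by $\sqrt{a^2+b^2}$. Lemma 1 gives $\Pr[\gamma\le\xi\sqrt{a^2+b^2}]=O(\xi^\alpha)$. Since $a\ge1$ except with probability $n^{-\delta/2}$, we may take $\beta_1=\min(\alpha,\delta/2)$.

*Induction.* Let $x,y$ be the inputs of the top gate. Let $Y_x,Y_y$ and $\gamma_x,\gamma_y$ belong to the two subtrees. The commutator $[\sigma,Y]$ contains $[\sigma,Y_x]$ and $[\sigma,Y_y]$ as orthogonal components. Expanding $\sigma$ on $x,y$ gives
$$\|[\sigma,Y]\|^2\ge\gamma_x^2\|\Pi_x\sigma\|^2+\gamma_y^2\|\Pi_y\sigma\|^2,\qquad\|\Pi_x\sigma\|^2+\|\Pi_y\sigma\|^2\ge1 .$$
Let $\nu=\min_\sigma\min(\|\Pi_x\sigma\|,\|\Pi_y\sigma\|)$. Then
$$\gamma\ge\min(\gamma_x,\gamma_y),\qquad\gamma\ge\nu\max(\gamma_x,\gamma_y).$$
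Each of the forms $\|\Pi_x\sigma\|^2$ and $\|\Pi_y\sigma\|^2$ is nonsingular for either the identity gate or the swap. Lemma 1, applied to their determinants, gives $\Pr[\nu\le\xi]=O(\xi^{\alpha})$ after decreasing $\alpha$.

If $\gamma\le\xi$, then either both $\gamma_x,\gamma_y\le\xi^{3/4}$, or one of them is at most $\xi$ and $\nu\le\xi^{1/4}$. By independence,
$$P_{j+1}(\xi)\le P_j(\xi^{3/4})^2+O(\xi^{\alpha/4})P_j(\xi).$$
We may therefore take $\beta_{j+1}=\min(\frac32\beta_j,\ \beta_j+\alpha/4)$. Choose $j_0$ with $\zeta\beta_{j_0}\ge2$, so that $P_{j_0}(n^{-\zeta})=O(n^{-2})$.

*The actual circuit.* Take a uniformly random wire at time $t_1+j_0$. Given that its cone through $j_0$ layers is a tree, its leaves are uniformly random distinct qubits, independent of the first $t_1$ layers. This law is at most twice the law of independent leaves. Take a union bound over all wires. With high probability, in every such tree the weight-one terms on the leaves give signal at least $n^{-2\zeta}\mu_{t_1}$.

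For the wire $q$ of a gate, Lemma 3(2) shows that every leaf string of weight at least two is split. By Lemma 4(a), these strings change the signal by at most $2n^{-\kappa}\mu_{t_1}$. Since $2\zeta<\kappa$ and $\mu_{t_1}\ge\mu_t$, the lemma follows. ∎
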